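# Deciding non-Fregean logic of sentential identity with tableaux in time $2^{O(N/\log N)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suszko's logic $\mathsf{SCI}$ adds to classical propositional logic a connective stating that two sentences have the same denotation. Golińska-Pilarek, Huuskonen and Zawidzki gave a labelled tableau procedure which decides $\mathsf{SCI}$-satisfiability in NP. We give a tableau procedure which, on inputs of length $N$ over a fixed alphabet, needs only $O(N/\log N)$ nondeterministic bits. Deterministically, it runs in time $2^{O(N/\log N)}$ and polynomial space. The exponent is tight, up to a constant factor, for our calculus, even with analytic cut. The labelled system cannot attain it, since it needs $2^{\Omega(N\log\log N/\log N)}$ branches in the worst case under every strategy. Our time bound also holds for the Boolean non-Fregean logic $\mathsf{WB}$. The calculus and its size bound extend to every logic obtained from $\mathsf{SCI}$ by imposing classically valid quasi-equations on negation and implication. We characterize, by a word problem, those of these logics whose satisfiability problem is in NP.

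## 1 Introduction

In this paper, we show that the sentential calculus with identity $\mathsf{SCI}$ can be decided in time subexponential in the length of the input. We do so with a tableau system whose worst-case size we determine up to a constant factor in the exponent. The same system works for a large family of stronger non-Fregean logics.

Non-Fregean logics distinguish the denotation of a sentence from its truth value [16]. In $\mathsf{SCI}$, the formula $\alpha\equiv\beta$ is true when $\alpha$ and $\beta$ have the same denotation, and no algebraic laws are imposed on denotations. Stronger logics arise by imposing such laws. For instance, in Suszko's logic $\mathsf{WB}$ the denotations form a Boolean algebra [17].

Decidability of $\mathsf{SCI}$ goes back to Bloom and Suszko [3]. Sequent calculi and dual tableaux for it are studied in [6, 10, 11], and a sequent calculus for $\mathsf{WB}$ is given in [18]. The work closest to ours is [9], where Golińska-Pilarek, Huuskonen and Zawidzki introduce the labelled tableau system $\mathsf T_{\mathsf{SCI}}$. They prove that it is sound and complete, and that it applies at most $n^2+n+1$ rules on a branch for a formula of size $n$. Thus it runs in NP, which is the optimal complexity class. They leave the reduction of tableau size and the treatment of other logics for future work.

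Membership in NP says little about the number of branches. In classical logic, an input of length $N$ contains only $O(N/\log N)$ distinct atoms, so truth tables take time $2^{O(N/\log N)}$. This argument fails for $\mathsf{SCI}$, because identities can be nested: a formula with one atom may contain $\Omega(N)$ distinct identities. Trying all their truth values and applying congruence closure [14] takes time $2^{O(N)}$. We are not aware of an earlier $2^{o(N)}$ bound.

We strengthen the main result of [9] as follows. Put $\mu(n,v)=n\log(2v)/\log n$.

1. For a formula of size $n\geq2$ with $v$ atoms, our tableaux have at most $2^{7\mu(n,v)}$ branches, in whatever order the rules are applied. In terms of input length, $\mathsf{SCI}$ and $\mathsf{WB}$ are decidable in time $2^{O(N/\log N)}$ and polynomial space, with no restriction on the atoms (Theorems 3 and 4).
2. The exponent $\mu(n,v)$ is tight for our calculus, up to a constant factor, for all $1\le v\le n$, even if analytic cut is added (Theorem 6).
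3. No strategy for $\mathsf T_{\mathsf{SCI}}$ attains this bound. It needs $2^{\Omega(n\log\log n/\log n)}$ branches on certain one-atom formulas which we prove with one branch (Theorem 7).
4. The calculus covers all extensions of $\mathsf{SCI}$ by classically valid quasi-equations for $\neg$ and $\to$. Satisfiability in such a logic is in NP exactly when an associated word problem is in coNP (Theorem 5).

The upper bound rests on two observations. A false identity need not be decomposed at all. Every remaining case distinction can be made on the *shorter* argument of a connective, and a formula has few distinct shorter arguments.

Several ingredients are borrowed. Mutually exclusive alternatives are familiar from the system KE [7], and the preference for false equalities from positive equality [5]. The distinction between smaller and larger subtrees comes from heavy-path decomposition [15], and our counting argument is of the kind used in tree compression [8]. Equalities are propagated as in the Nelson–Oppen method [13]. Our use of a product with the two-element algebra is related to a lemma of Suszko and Tembrowski [17].

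Section 2 defines the logics. Section 3 presents the calculus and proves the upper bounds, and Section 4 proves the lower bounds. Open questions are given in Section 5. The propositions are proved in Appendix A.

## 2 $\mathsf{SCI}$ and its extensions

*Syntax.* The set $\mathsf{FOR}$ of formulas is generated from atoms by $\neg$, $\to$ and $\equiv$. A formula $\alpha\equiv\beta$ is an *identity*. Atoms and identities are called *prime*, and formulas without $\equiv$ are called *terms*. We write $\mathrm{Sub}(\varphi)$ for the set of subformulas of $\varphi$.

The *size* $n=|\varphi|$ is the number of occurrences of subformulas in $\varphi$. The *length* $N\ge n$ is the number of symbols of $\varphi$ when it is written in the usual way over a fixed finite alphabet, say with atoms indexed in binary. Logarithms are to base 2.

*Semantics.* An *$\mathsf{SCI}$-model* is a structure $\langle U,D,\tilde\neg,\tilde\to,\tilde\equiv\rangle$, where $U\neq\emptyset$, $D\subseteq U$, and the operations satisfy, for all $a,b\in U$,
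$$\tilde\neg a\in D\iff a\notin D,\qquad a\mathbin{\tilde\to}b\in D\iff a\notin D\text{ or }b\in D,\qquad a\mathbin{\tilde\equiv}b\in D\iff a=b.$$
A *valuation* is a homomorphism $V:\mathsf{FOR}\to U$. A formula $\psi$ is *true* under $V$ if $V(\psi)\in D$. A *Boolean valuation* is a map $\mathsf{FOR}\to\{0,1\}$ which obeys the truth tables of $\neg$ and $\to$. Its values on prime formulas are arbitrary.

*Extensions.* The *base* of an algebra or model is its $\{\neg,\to\}$-reduct. Let $\mathbf 2$ be the two-element Boolean algebra in this signature. A class $Q$ of $\{\neg,\to\}$-algebras is *admissible* if it contains $\mathbf 2$ and is closed under isomorphisms, subalgebras and direct products, including the empty product. Throughout, $Q$ is a fixed admissible class.

A *$Q$-model* is an $\mathsf{SCI}$-model with base in $Q$. Satisfiability and validity in the logic $\mathsf{SCI}_Q$ refer to valuations in $Q$-models.

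**Example 1.** The class of all algebras gives $\mathsf{SCI}$. The least admissible class consists of the Boolean algebras and gives $\mathsf{WB}$. More generally, any set of quasi-equations
$$s_1=t_1\ \&\ \dots\ \&\ s_k=t_k\ \Rightarrow\ s=t$$
between terms, all valid in $\mathbf 2$, defines an admissible class. Its models are the $\mathsf{SCI}$-models validating the corresponding axioms $(s_1\equiv t_1)\to(\dots\to((s_k\equiv t_k)\to(s\equiv t))\dots)$.

For a set $\Sigma$ of equations between terms, $\Sigma\models_Q s=t$ means that every solution of $\Sigma$ in a member of $Q$ satisfies $s=t$. We use the following version of the uniform word problem.

> $\mathrm{WP}(Q)$: given a finite set $\Sigma$, a solution of $\Sigma$ in $\mathbf 2$, and terms $s,t$, decide whether $\Sigma\models_Q s=t$.

## 3 Tableaux

In this section, we define a tableau system $\mathsf{PT}_Q$ (*pivot tableaux*) for $\mathsf{SCI}_Q$.

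Fix an input formula $\varphi$. For each subformula with a binary main connective, we select one argument as its *pivot* and call the other its *main argument*. By default, the pivot is the argument of smaller size, and the left one in case of a tie. We write $\kappa$ for the number of *distinct formulas* which serve as pivots.

Tableau nodes carry *signed formulas* $+\psi$ and $-\psi$, read as "$\psi$ is true" and "$\psi$ is false". The root is $+\varphi$ or $-\varphi$. For a branch $\mathcal B$, let $E_{\mathcal B}$ be the set of identities which occur on $\mathcal B$ with the sign $+$.

A *$Q$-interpretation* is a homomorphism $h$ from $\mathsf{FOR}$ to an algebra with base in $Q$, in which $\equiv$ is interpreted by an arbitrary binary operation. It *respects* $E_{\mathcal B}$ if $h(\alpha)=h(\beta)$ for all $\alpha\equiv\beta\in E_{\mathcal B}$. We write $\alpha\approx_{\mathcal B}\beta$ if $h(\alpha)=h(\beta)$ for every $Q$-interpretation $h$ respecting $E_{\mathcal B}$. This relation is a congruence on $\mathsf{FOR}$. For $\mathsf{SCI}$, it is just the congruence generated by $E_{\mathcal B}$.

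### 3.1 Tableau system for $\mathsf{SCI}_Q$

The *decomposition rules* are
$$(\neg^+)\ \frac{+\neg\alpha}{-\alpha}\qquad(\neg^-)\ \frac{-\neg\alpha}{+\alpha}\qquad(\to^-)\ \frac{-(\alpha\to\beta)}{+\alpha,\ -\beta}\qquad(\equiv^+)\ \frac{+(\alpha\equiv\beta)}{+\alpha,\ +\beta\ \mid\ -\alpha,\ -\beta}$$

$$(\to^+_1)\ \frac{+(\alpha\to\beta)}{-\alpha\ \mid\ +\alpha,\ +\beta}\ \text{ (pivot }\alpha)\qquad(\to^+_2)\ \frac{+(\alpha\to\beta)}{+\beta\ \mid\ -\beta,\ -\alpha}\ \text{ (pivot }\beta).$$

The *closure rules* are
$$(\bot_1)\ \frac{+\psi,\ -\psi}{\bot}\qquad\qquad(\bot_2)\ \frac{-(\alpha\equiv\beta)}{\bot}\ \text{ provided }\alpha\approx_{\mathcal B}\beta.$$

There is no decomposition rule for $-(\alpha\equiv\beta)$. Rules may be applied in any order, subject to two conditions.

- **(C1)** A signed formula is decomposed at most once on a branch, the rule $(\bot_1)$ is applied as soon as possible, and a branch containing $\bot$ is not extended.
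- **(C2)** If the pivot of the premise of a branching rule already has a sign on the branch, only the alternative repeating that sign is created.

A branch is *closed* if it contains $\bot$, and *open* otherwise. An open branch is *decomposed* if neither $(\bot_1)$ nor a decomposition rule is applicable to it. It is *fully expanded* if, in addition, $(\bot_2)$ is not applicable. A *proof* of $\varphi$ is a tableau with root $-\varphi$ all of whose branches are closed.

All equality reasoning is contained in the side condition of $(\bot_2)$. We account for its cost in Section 3.4.

### 3.2 Soundness and completeness

We begin with soundness.

**Proposition 1.** *Suppose that a valuation in a $Q$-model satisfies all signed formulas on a branch. Then no closure rule applies to the branch, and every decomposition creates an alternative satisfied by the same valuation.*

**Theorem 1 (Soundness).** *If the root of a $\mathsf{PT}_Q$-tableau is satisfied by a valuation in a $Q$-model, then the tableau has an open branch.*

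*Proof.* Start at the root and follow the alternatives provided by Proposition 1. ∎

For completeness, we must give truth values to the formulas inside false identities, about which a branch may say nothing. We make an identity true only when $E_{\mathcal B}$ forces it to be true, and show that this never identifies a true formula with a false one.

**Proposition 2.** *Let $\mathcal B$ be decomposed, and let $t$ be a Boolean valuation which agrees with the signs of all prime formulas on $\mathcal B$. Then $t$ agrees with all signs on $\mathcal B$, and $t(\alpha)=t(\beta)$ for every $\alpha\equiv\beta\in E_{\mathcal B}$.*

**Theorem 2 (Completeness).** *Every open, fully expanded branch is satisfied by a valuation in a $Q$-model.*

*Proof.* Let $\mathcal B$ be such a branch. Let $A=\mathsf{FOR}/{\approx_{\mathcal B}}$, and write $[\psi]$ for the class of $\psi$. For each pair of inequivalent formulas, choose a $Q$-interpretation which respects $E_{\mathcal B}$ and separates them. These interpretations embed $A$ into a product, so the base of $A$ is in $Q$.

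Define a Boolean valuation $t$ on prime formulas by
$$t(p)=1\iff +p\in\mathcal B,\qquad t(\alpha\equiv\beta)=1\iff\alpha\approx_{\mathcal B}\beta.$$
Neither closure rule applies, so $t$ agrees with the signs of the prime formulas on $\mathcal B$. Hence Proposition 2 applies to $t$.

We claim that $t$ is constant on $\approx_{\mathcal B}$-classes. On $A\times\mathbf 2$, interpret $\neg$ and $\to$ coordinatewise, and interpret $\equiv$ by
$$(a,i)*(b,j)=\begin{cases}(a\equiv^A b,\ 1)&\text{if }a=b,\\(a\equiv^A b,\ 0)&\text{if }a\ne b.\end{cases}$$
By the definition of $t$, the map $h(\psi)=([\psi],t(\psi))$ is a homomorphism, and so a $Q$-interpretation. By Proposition 2 it respects $E_{\mathcal B}$. Therefore $\alpha\approx_{\mathcal B}\beta$ implies $h(\alpha)=h(\beta)$, which proves the claim.

Put $D=\{[\psi]:t(\psi)=1\}$. By the claim, $[\psi]\in D$ iff $t(\psi)=1$. The model conditions for $\neg$ and $\to$ hold because $t$ is Boolean. Moreover, $[\alpha\equiv\beta]\in D$ iff $[\alpha]=[\beta]$. Thus $A$ with $D$ is a $Q$-model. By Proposition 2, the valuation $\psi\mapsto[\psi]$ satisfies $\mathcal B$. ∎

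### 3.3 Termination

The size of a tableau is governed by $\kappa$, which we now estimate. A *notation* assigns distinct strings to distinct formulas, so that the string of a compound formula contains the strings of its arguments without overlap.

**Proposition 3.** *Suppose that a notation over $b\ge2$ letters writes $\varphi$ with $M\ge2$ symbols, and that no pivot has a longer string than the corresponding main argument. Then*
$$\kappa\le2\sqrt M+\frac{2M\log b}{\log M}.$$

**Theorem 3.** *Let $\varphi$ have size $n\ge2$, length $N$ and $v$ atoms. Every $\mathsf{PT}_Q$-tableau with root $\pm\varphi$ has at most $2^\kappa$ branches, each with at most $n+1$ nodes. With the default pivots, $\kappa\le7\mu(n,v)$. If the pivots are the arguments of smaller length, then $\kappa=O(N/\log N)$.*

*Proof.* By (C1), each subformula is decomposed at most once on a branch. This adds at most as many nodes as the subformula has arguments. So a branch has at most $n-1$ nodes besides the root and $\bot$.

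By (C2), the tree splits only when the relevant pivot has no sign on the branch. Both alternatives then give it a sign. Hence there are at most $\kappa$ splits along a branch. All splits are binary, so there are at most $2^\kappa$ branches.

For the default pivots, apply Proposition 3 to Polish notation with one letter for each atom, so that $M=n$ and $b=v+3$. Since $2\sqrt n\le3n/\log n$ and $\log(v+3)\le2\log(2v)$, we get $\kappa\le7\mu(n,v)$. For the last assertion, apply Proposition 3 to the input notation, where $b$ is constant. ∎

By Theorems 1–3, exhaustive application of the rules to $+\varphi$ terminates, and it leaves an open branch exactly when $\varphi$ is $\mathsf{SCI}_Q$-satisfiable. Likewise, $\varphi$ has a proof exactly when it is valid.

### 3.4 Limiting the cost of equality reasoning

For $\mathsf{SCI}$, the rule $(\bot_2)$ can be tested in polynomial time by congruence closure. For $\mathsf{WB}$, the test involves Boolean reasoning about linearly many prime formulas, which could cancel the gain of Theorem 3. We show that only $O(\kappa)$ of them matter at a time.

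**Proposition 4.** *Whether $(\bot_2)$ applies to a decomposed branch can be decided in polynomial time with queries to $\mathrm{WP}(Q)$, each having at most $3\kappa+3$ variables. If $\mathrm{WP}(Q)$ is in coNP, then non-applicability of $(\bot_2)$ to such a branch can be verified in nondeterministic polynomial time.*

**Theorem 4.** *Let $Q$ be the class of all algebras, or an admissible class generated by one finite algebra under isomorphisms, subalgebras and products. This includes the logics $\mathsf{SCI}$ and $\mathsf{WB}$. Then $\mathsf{SCI}_Q$-satisfiability is decidable deterministically, in polynomial space, within each of the time bounds*
$$2^{O(N/\log N)}\qquad\text{and}\qquad2^{O(\mu(n,v))}\cdot N^{O(1)}.$$
*For $\mathsf{SCI}$, it is also decidable in polynomial time with $O(N/\log N)$ nondeterministic bits.*

*Proof.* Explore the tableau for $+\varphi$ depth first, in a fixed order. Postpone $(\bot_2)$ until a branch is decomposed, and then use Proposition 4.

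For the class of all algebras, $\mathrm{WP}(Q)$ is solvable in polynomial time by congruence closure [14]. If $Q$ is generated by a finite algebra $G$, then $Q$ and $G$ satisfy the same quasi-equations. A query is then answered by trying at most $|G|^{3\kappa+3}$ assignments.

In both cases the procedure takes time $2^{O(\kappa)}N^{O(1)}$ and polynomial space. Theorem 3 gives the two time bounds. Finally, a branch is specified by at most $\kappa$ bits, and for $\mathsf{SCI}$ it is checked in polynomial time. ∎

We can now say exactly to which of our logics the NP bound of [9] extends.

**Theorem 5.** *For every admissible $Q$, $\mathsf{SCI}_Q$-satisfiability is decidable iff $\mathrm{WP}(Q)$ is decidable. It is in NP iff $\mathrm{WP}(Q)$ is in coNP. In that case it is NP-complete, and $\mathsf{PT}_Q$ yields an NP procedure for it.*

*Proof.* The implications from right to left follow from Theorems 1–3 and Proposition 4. For membership in NP, guess a decomposed branch and verify that $(\bot_2)$ does not apply.

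Conversely, take an instance of $\mathrm{WP}(Q)$ with $\Sigma=\{s_1=t_1,\dots,s_k=t_k\}$, a solution $g_0$ in $\mathbf 2$, and terms $s,t$. We claim that
$$\neg\big((s_1\equiv t_1)\to(\dots\to((s_k\equiv t_k)\to(s\equiv t))\dots)\big)$$
is $\mathsf{SCI}_Q$-satisfiable iff $\Sigma\not\models_Q s=t$.

A satisfying valuation is a solution of $\Sigma$ which separates $s$ and $t$. In the other direction, let $g$ be such a solution in $A\in Q$. Take the base $A\times\mathbf 2$ and $D=A\times\{1\}$. Let $\tilde\equiv$ have a fixed value in $D$ on the diagonal and a fixed value outside $D$ elsewhere. This is a $Q$-model, and the assignment $(g,g_0)$ satisfies the formula. So the complement of $\mathrm{WP}(Q)$ reduces to satisfiability in polynomial time.

NP-hardness holds because a term is $\mathsf{SCI}_Q$-satisfiable iff it is classically satisfiable. ∎

## 4 Lower bounds

Both lower bounds use chains of identities. Let the letters $\mathtt L_i,\mathtt R_i$ act on formulas by
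$$\chi\cdot\mathtt L_i=(p_i\equiv\chi),\qquad\chi\cdot\mathtt R_i=(\chi\equiv p_i).$$
Words act letter by letter, and $\Lambda$ denotes the empty word.

### 4.1 Tightness of the size bound

Fix $v,k\ge1$. For a word $w$ of length at most $k$ over the $2v$ letters $\mathtt L_i,\mathtt R_i$ ($1\le i\le v$), put $u_w=(\neg p_1)\cdot w$. For $|w|=k$, put $e_w=(u_w\equiv p_1)$. The $(2v)^k$ formulas $e_w$ have size $2k+4$ and behave like independent atoms.

**Proposition 5.** *For every set $S$ of words of length $k$, there is a valuation in a $Q$-model under which all $p_i$ and all $u_w$ with $1\le|w|\le k$ are false, while $e_w$ is true iff $w\in S$.*

We use the following known fact. It combines the linear lower bound on resolution width for random 3-CNFs [2] with the characterization of width in [1].

**Fact.** There is $c>0$ such that, for all sufficiently large $r$, there are an unsatisfiable 3-CNF $\Gamma$ with $6r$ clauses over $r$ variables and a nonempty family $H$ of partial assignments with these properties:

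- **(H1)** no member of $H$ falsifies a clause of $\Gamma$;
- **(H2)** $H$ is closed under restriction;
- **(H3)** a member of $H$ assigning fewer than $cr$ variables can be extended within $H$ to any given variable.

By *analytic cut* we mean the rule splitting a branch into $+\psi\mid-\psi$ for any $\psi\in\mathrm{Sub}(\varphi)$.

**Theorem 6.** *There is $\delta>0$ such that, for all sufficiently large $n$ and all $1\le v\le n$, some $\mathsf{SCI}$-valid formula of size at most $n$, with at most $v$ atoms, has no $\mathsf{PT}_Q$-proof with fewer than $2^{\delta\mu(n,v)}$ branches. This holds for every admissible $Q$ and every choice of pivots, even if analytic cut is allowed.*

*Proof.* Write $\mu=\mu(n,v)$, so that $n/\log n\le\mu\le2n$. Put $r=\lfloor\mu/432\rfloor$, $m=6r$ and $k=\lceil\log r/\log(2v)\rceil$. Then $k\le n/\mu+1\le3n/\mu$.

Take $\Gamma$ and $H$ from the Fact, and replace the variables of $\Gamma$ by distinct formulas $e_w$. Write the $j$-th clause as $\gamma_j=\bar\ell_1\to(\bar\ell_2\to\ell_3)$, where the bar denotes the complementary literal. Put
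$$\theta_m=\neg\gamma_m,\qquad\theta_j=\gamma_j\to\theta_{j+1}\quad(j<m).$$
The formula $\theta_1$ is an instance of a classical tautology, and $|\theta_1|\le m(6k+18)\le144rk\le n$.

Call the formulas $\theta_j$ *outer* and the subformulas of the $\gamma_j$ *inner*. These two sets partition $\mathrm{Sub}(\theta_1)$. By Proposition 5, each assignment to the variables of $\Gamma$ gives a truth value to each inner formula $\psi$. This value depends only on the set $\mathrm{var}(\psi)$ of the at most three variables whose codes occur in $\psi$.

We say that $\rho\in H$ *forces* a signed inner formula $\pm\psi$ if it is satisfied by every extension of $\rho$ in $H$ which is defined on $\mathrm{var}(\psi)$. Forcing persists under extension. By (H1), every $\rho\in H$ forces every $+\gamma_j$.

Suppose that $\theta_1$ has a proof with $L$ branches, where $3\log L+3\le cr$. As in lower bounds for tree-like resolution, we walk down the proof, preferring smaller subtrees. We keep an assignment $\rho\in H$, initially empty, such that:

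1. outer formulas occur on the path only with the sign $-$;
2. $\rho$ forces every signed inner formula on the path;
3. at most $L\cdot2^{-|\rho|/3}$ branches pass through the current node.

Condition 3 gives $|\rho|+3\le cr$. For an inner formula $\psi$, a *$\psi$-completion* is an extension of $\rho$ in $H$ with domain $\mathrm{dom}(\rho)\cup\mathrm{var}(\psi)$. By (H2) and (H3), every extension of $\rho$ in $H$ whose domain is contained in this set extends to a $\psi$-completion. Hence $\psi$-completions exist. By (H2), it also follows that $\rho$ forces a signed subformula of $\psi$ iff all $\psi$-completions satisfy it.

Decomposing an outer formula preserves conditions 1–3. At a cut on an outer formula we choose the sign $-$.

Now consider a decomposition of, or a cut on, an inner formula $\psi$. Each $\psi$-completion satisfies all signed subformulas of $\psi$ on the path, so it satisfies one of the alternatives created. If only one alternative is created, it is therefore forced. If there are two, consider one through which at most half of the current branches pass.

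- If some $\psi$-completion satisfies this alternative, move there and replace $\rho$ by that completion. At most three variables are added, so condition 3 is preserved.
- Otherwise $\rho$ forces the other alternative, and we move there without changing $\rho$.

The walk ends with a whole branch $\mathcal B$. By conditions 1 and 2, the rule $(\bot_1)$ does not apply to $\mathcal B$, and every signed identity on $\mathcal B$ has the form $\pm e_w$ or $-u_w$. The valuation of Proposition 5 for $S=\{w:+e_w\in\mathcal B\}$ satisfies all these signed identities. It respects $E_{\mathcal B}$ and separates the sides of each negative identity, so $(\bot_2)$ does not apply either.

This contradicts the closedness of $\mathcal B$. Hence $L>2^{cr/3-1}$, and the theorem follows. ∎

### 4.2 Comparison with labelled tableaux

We recall the system $\mathsf T_{\mathsf{SCI}}$ of [9]. Formulas carry labels, which stand for denotations and have a polarity, $+$ or $-$. A proof starts with a negatively labelled formula. There are three kinds of rules.

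- A decomposition rule gives fresh labels to all arguments of its premise. It has one alternative for each combination of polarities permitted by the semantics. If the arguments of an identity receive the same polarity, their labels are declared equal or unequal, according to the polarity of the identity.
- Equality rules express symmetry and transitivity, and equate the labels of the same formula. They also equate the labels of two compound formulas on the branch which have the same main connective and whose corresponding arguments have equal labels.
- Closure rules apply when labels of opposite polarities are equal, or when two labels are both equal and unequal.

The *urfather blocking* of [9] only restricts the use of these rules.

Let $k\ge4$ and $m=2^k$, and write $p,\mathtt L,\mathtt R$ for $p_1,\mathtt L_1,\mathtt R_1$. Take a word $w_1\dots w_m$ over $\{\mathtt L,\mathtt R\}$ in which no factor of length $k$ occurs twice; a de Bruijn sequence [4] provides one. Put $\tau_0=\neg\neg p$ and $\tau_j=\tau_{j-1}\cdot w_j$, and let
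$$\zeta_k=\big((\tau_0\cdot\mathtt L)\equiv\tau_0\big)\to\Big(\big((\tau_0\cdot\mathtt R)\equiv\tau_0\big)\to(\tau_m\equiv\tau_0)\Big).$$
This formula has one atom and size $n=2m+27$.

Let $q=\lfloor m/(2k)\rfloor-1$. A *pattern* is a set $I=\{i_0,\dots,i_q\}$ with $i_0=2$ and $2sk<i_s\le2sk+k$ for $1\le s\le q$. There are $k^q$ patterns. Each of them gives a falsifying assignment which fails to be a valuation only at $\tau_2$.

**Proposition 6.** *For every pattern $I$ there are an $\mathsf{SCI}$-model and a map $h:\mathrm{Sub}(\zeta_k)\to U$ such that:*

1. *$h$ commutes with the main connective of every compound subformula other than $\tau_2$;*
2. *$h(\zeta_k)\notin D$;*
3. *for $3\le j\le m$, we have $h(\tau_j)\in D$ iff $j-1\in I$.*

**Theorem 7.** *The formula $\zeta_k$ has a $\mathsf{PT}_Q$-proof with one branch. Every $\mathsf T_{\mathsf{SCI}}$-proof of it, with or without urfather blocking, has at least*
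$$k^q=2^{\Omega(n\log\log n/\log n)}$$
*branches. If decomposition is completed before equality rules are used, as in the implementation of [9], the proof has at least $2^m=2^{\Omega(n)}$ branches.*

*Proof.* Apply $(\to^-)$ twice, starting from $-\zeta_k$. On the resulting branch, $\tau_j\approx_{\mathcal B}\tau_0$ by induction on $j$, so $(\bot_2)$ applies.

Now take a $\mathsf T_{\mathsf{SCI}}$-proof, a pattern $I$, and the map $h$ of Proposition 6. Labels are introduced fresh, so on a branch each label belongs to a single formula $\psi$. Give it the value $h(\psi)$. Call a path from the root *correct* if its polarities, equalities and inequalities hold for these values. The root is correct by property 2.

Suppose that $\tau_2$ has no label on a correct path. By property 1, any equality rule preserves correctness, and any decomposition has a correct alternative. No closure rule applies to a correct path. Since the tableau is closed, some correct path reaches a label of $\tau_2$.

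For $2\le j<m$, the only subformula with argument $\tau_j$ is $\tau_{j+1}$. Hence this path contains labels of all of $\tau_3,\dots,\tau_m$. By property 3, their polarities determine $I$. So, of two paths obtained from distinct patterns, neither is an initial segment of the other. This gives $k^q$ branches, and $q\log k=\Theta(n\log\log n/\log n)$.

Finally, decomposition alone closes no branch, since it puts at most one equality or inequality between two fresh labels of the same polarity. Under the last strategy, every branch therefore passes through decompositions of $\tau_1,\dots,\tau_m$. Each of them has at least two alternatives. ∎

The short proof hides no expensive computation. With the default pivots, $\zeta_k$ has $\kappa=4$, so the procedure of Theorem 4 takes polynomial time on $-\zeta_k$.

## 5 Conclusions

We have shown that $\mathsf{SCI}$ and $\mathsf{WB}$ can be decided within the bound $2^{O(N/\log N)}$ which truth tables give for classical logic, although their formulas may contain linearly many identities. For every admissible class, the worst-case size of pivot tableaux is $2^{\Theta(n\log(2v)/\log n)}$. No rule-application strategy gives this bound for $\mathsf T_{\mathsf{SCI}}$.

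Two questions remain. First, our lower bounds concern tableaux, and we make no claim of optimality among all algorithms. By the coding of Section 4.1, a $2^{o(N/\log N)}$ algorithm for $\mathsf{SCI}$ would solve 3-SAT with $m$ clauses in time $2^{o(m)}$. Such algorithms for 3-SAT have recently been announced (see [12]), and we do not know whether they can be transferred to $\mathsf{SCI}$. Second, admissible classes impose no laws on the operation $\tilde\equiv$ itself. It would be interesting to know which such laws preserve the bound of Theorem 4.

## A Omitted proofs

### A.1 Proof of Proposition 1

Let $V$ satisfy the branch $\mathcal B$. Clearly $(\bot_1)$ does not apply. The valuation $V$ is a $Q$-interpretation respecting $E_{\mathcal B}$. So $\alpha\approx_{\mathcal B}\beta$ implies that $\alpha\equiv\beta$ is true under $V$, and $(\bot_2)$ does not apply.

For each rule for $\neg$ and $\to$, the truth tables show that $V$ satisfies one of its alternatives. The same holds for $(\equiv^+)$, since equal denotations have the same truth value. The satisfied alternative is not suppressed by (C2), because $V$ satisfies any sign which the pivot already has. ∎

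### A.2 Proof of Proposition 2

Every signed non-prime formula on $\mathcal B$ has been decomposed. Each alternative of a rule for $\neg$ or $\to$ classically entails its premise. The first assertion follows by induction on formulas.

If $\alpha\equiv\beta\in E_{\mathcal B}$, then $(\equiv^+)$ has given $\alpha$ and $\beta$ the same sign. Hence $t(\alpha)=t(\beta)$. ∎

### A.3 Proof of Proposition 3

Put $d=\lfloor\frac12\log_bM\rfloor$, and let $\mathrm{len}(\psi)$ be the length of the string of $\psi$. Call $\psi$ *long* if $\mathrm{len}(\psi)\ge d+1$. At most $2b^d\le2\sqrt M$ distinct formulas are not long.

Let $f(\psi)$ be the number of occurrences of binary connectives in $\psi$ with two long arguments. We show by induction that
$$f(\psi)\le\max\Big\{0,\ \frac{\mathrm{len}(\psi)}{d+1}-1\Big\}.$$
If $\psi$ has no long argument, then $f(\psi)=0$. If it has exactly one long argument $\alpha$, then $f(\psi)=f(\alpha)$. If it has two long arguments $\alpha,\beta$, then
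$$f(\psi)=1+f(\alpha)+f(\beta)\le\frac{\mathrm{len}(\alpha)+\mathrm{len}(\beta)}{d+1}-1\le\frac{\mathrm{len}(\psi)}{d+1}-1.$$

Whenever a pivot is long, so is the corresponding main argument. Hence the number of long pivots is at most $f(\varphi)\le M/(d+1)\le2M\log b/\log M$. ∎

### A.4 Proof of Proposition 4

Let $\mathcal B$ be decomposed and put $E=E_{\mathcal B}$. Introduce a variable $x_\pi$ for each prime $\pi\in\mathrm{Sub}(\varphi)$. For $\psi\in\mathrm{Sub}(\varphi)$, let $\psi^\circ$ be the term obtained by replacing the outermost prime subformulas of $\psi$ by their variables. Let $\Sigma_0$ consist of:

- the *basic equations* $\alpha^\circ=\beta^\circ$, for $\alpha\equiv\beta\in E$;
- the *links* $x_\eta=x_{\eta'}$, for $\eta,\eta'\in E$ having the same pivot.

For an equivalence relation $\sim$ on $\mathrm{Sub}(\varphi)$, let $\Sigma(\sim)$ be $\Sigma_0$ together with the further links
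$$x_{\alpha\equiv\beta}=x_{\alpha'\equiv\beta'}\qquad(\alpha\sim\alpha',\ \beta\sim\beta'),$$
where both identities belong to $\mathrm{Sub}(\varphi)$. Call $\sim$ *compatible* if it relates the sides of every positive identity on $\mathcal B$ and of no negative one.

*The test.* Given $\Sigma_i$, define $\alpha\sim_i\beta$ iff $\Sigma_i\models_Q\alpha^\circ=\beta^\circ$. If $\sim_i$ is not compatible, answer that $(\bot_2)$ applies. Otherwise put $\Sigma_{i+1}=\Sigma(\sim_i)$. If $\Sigma_{i+1}=\Sigma_i$, answer that $(\bot_2)$ does not apply; if not, continue.

By induction the sets $\Sigma_i$ increase, and there are at most $n^2$ links. So the test makes polynomially many queries.

*The queries are instances of $\mathrm{WP}(Q)$.* We must supply solutions in $\mathbf 2$. For $\Sigma_0$, put $x_\pi=1$ iff $+\pi\in\mathcal B$. For $\Sigma(\sim)$ with $\sim$ compatible, treat the atoms in the same way, and put $x_{\alpha\equiv\beta}=1$ iff $\alpha\sim\beta$.

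Both assignments agree with the signs of prime formulas, so they solve the basic equations by Proposition 2. The links of $\Sigma_0$ hold because both sides equal 1. The further links hold because $\sim$ is an equivalence relation.

*Correctness.* Let $h$ be a $Q$-interpretation respecting $E$, with $\equiv$ interpreted by $*$. The assignment $x_\pi\mapsto h(\pi)$ gives each term $\psi^\circ$ the value $h(\psi)$. It solves $\Sigma_0$, since $h(\eta)=h(\gamma)*h(\gamma)$ for every $\eta\in E$ with pivot $\gamma$. If it solves $\Sigma_i$, then $h$ is constant on $\sim_i$-classes, so it also solves $\Sigma(\sim_i)$.

Thus every $\sim_i$ is contained in $\approx_{\mathcal B}$. The relation $\sim_i$ always relates the sides of positive identities. So if it is not compatible, then $(\bot_2)$ applies.

Suppose instead that $\sim_i$ is compatible and $\Sigma(\sim_i)=\Sigma_i$. Taking a product of counterexamples, we obtain $A\in Q$ and a solution $g$ of $\Sigma_i$ in $A$ such that $g(\alpha^\circ)=g(\beta^\circ)$ iff $\alpha\sim_i\beta$. For $\alpha\equiv\beta\in\mathrm{Sub}(\varphi)$, put
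$$g(\alpha^\circ)*g(\beta^\circ)=g(x_{\alpha\equiv\beta}).$$
The links make this partial operation well defined. Extend it arbitrarily to $A$.

Let $h$ be an interpretation in this algebra with $h(p)=g(x_p)$ for the atoms of $\varphi$. By induction, $h(\psi)=g(\psi^\circ)$ on $\mathrm{Sub}(\varphi)$. So $h$ respects $E$ and separates the sides of each negative identity. Hence $(\bot_2)$ does not apply.

*The number of variables.* Before making a query, replace all variables connected by links by one representative, and discard the links. This preserves the answer and the solution in $\mathbf 2$. Only the basic equations and the queried equation remain.

The *spine* of a subformula $\psi$ is the sequence which starts at $\psi$ and repeatedly passes to the argument of a negation or the main argument of a binary formula, until it reaches an atom. The *head* of $\psi$ is the first prime formula on its spine. By induction on $\psi$, each variable of $\psi^\circ$ belongs to the head of $\psi$ or to the head of a pivot. One side of each member of $E$ is a pivot. So every variable of the query represents a formula of one of four kinds:

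1. the head of a pivot;
2. the head of one of the two queried formulas;
3. a member of $E$;
4. a formula outside $E$ which is the head of the main argument of some $\eta\in E$.

The first two kinds contribute at most $\kappa+2$ variables. By the links of $\Sigma_0$, the third contributes at most $\kappa$.

For the fourth kind, trace $+\eta$ back to the root through the premises of rules. This gives formulas $\varphi=\psi_0,\dots,\psi_l=\eta$, each obtained by decomposing its predecessor. Choose the least $j$ such that $\psi_j,\dots,\psi_l$ is an initial segment of the spine of $\psi_j$. Then $\psi_j$ is $\varphi$ or a pivot.

Atoms and negative identities are never decomposed, so all prime formulas in this segment belong to $E$. The head in question is therefore the *first prime formula outside $E$* on the spine of $\psi_j$. It is determined by $\psi_j$, for which there are at most $\kappa+1$ possibilities. In total there are at most $3\kappa+3$ variables.

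*Nondeterministic verification.* Suppose that $\mathrm{WP}(Q)$ is in coNP. Guess a compatible equivalence relation $\sim$. For each pair $\alpha\not\sim\beta$, guess and check a certificate that $\Sigma(\sim)\not\models_Q\alpha^\circ=\beta^\circ$.

If this succeeds, then by induction $\Sigma_i\subseteq\Sigma(\sim)$ and $\sim_i$ is contained in $\sim$, for all $i$. So every $\sim_i$ is compatible, and $(\bot_2)$ does not apply. Conversely, if $(\bot_2)$ does not apply, the last relation computed by the test is a successful guess. ∎

### A.5 Proof of Proposition 5

Take as the base a sufficiently large finite power of $\mathbf 2$, which belongs to $Q$. Let $D$ consist of the elements with first coordinate 1.

Choose pairwise distinct elements outside $D$: one element $a_i$ for each $i\le v$, and one element $b_w$ for each word $w\notin S$ with $1\le|w|\le k$. Put $b_w=a_1$ for $w\in S$, and $b_\Lambda=\tilde\neg a_1\in D$. For $|w|<k$, define
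$$a_i\mathbin{\tilde\equiv}b_w=b_{w\mathtt L_i},\qquad b_w\mathbin{\tilde\equiv}a_i=b_{w\mathtt R_i}.$$
These pairs of arguments are pairwise distinct and lie off the diagonal, and their values lie outside $D$. Give $\tilde\equiv$ the top element as its value on the diagonal, and the bottom element on all remaining pairs. This defines a $Q$-model.

Let $V(p_i)=a_i$. Then $V(u_w)=b_w$ for $|w|\le k$, by induction on $w$. In particular, $e_w$ is true iff $b_w=a_1$, that is, iff $w\in S$. ∎

### A.6 Proof of Proposition 6

Put
$$X=\{w_{i_s+2}\dots w_{i_{s+1}}:0\le s<q\}.$$
By the definition of a pattern, every word in $X$ has length at least $k$, and $i_q\le m-k$.

Let $U$ consist of all words over $\{\mathtt L,\mathtt R\}$ and two further elements $0$ and $a$. Let $D=\{\Lambda\}$. Define the operations as follows.

- Put $\tilde\neg\Lambda=a$, and $\tilde\neg x=\Lambda$ for $x\ne\Lambda$.
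- Put $x\mathbin{\tilde\to}y=0$ if $x=\Lambda\ne y$, and $x\mathbin{\tilde\to}y=\Lambda$ otherwise.
- Put $x\mathbin{\tilde\equiv}x=\Lambda$ for all $x$, and $0\mathbin{\tilde\equiv}a=a\mathbin{\tilde\equiv}0=a$.
- For a word $x$, let $0\mathbin{\tilde\equiv}x$ be $0$ if $x\mathtt L\in X$, and $x\mathtt L$ otherwise. Let $x\mathbin{\tilde\equiv}0$ be $0$ if $x\mathtt R\in X$, and $x\mathtt R$ otherwise.
- Let all remaining values of $\tilde\equiv$ be $0$.

The operation $\tilde\equiv$ takes the value $\Lambda$ exactly on the diagonal, so this is an $\mathsf{SCI}$-model.

Put $h(p)=h(\tau_2)=0$, and compute $h$ on every other subformula from its values on the arguments. Property 1 holds by definition. We have $h(\tau_0)=h(\tau_0\cdot\mathtt L)=h(\tau_0\cdot\mathtt R)=a$, so both antecedents of $\zeta_k$ have the value $\Lambda$.

Suppose that $h(\tau_{i_s})=0$, as is the case for $s=0$. Then $h(\tau_{i_s+1})=0\mathbin{\tilde\equiv}0=\Lambda$. The subsequent values are $h(\tau_j)=w_{i_s+2}\dots w_j$, until this word belongs to $X$, at which point the value is $0$.

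A factor of $w_1\dots w_m$ of length at least $k$ determines its starting position. So for $s<q$ this point is exactly $j=i_{s+1}$, and for $s=q$ it is never reached. Induction on $s$ now gives property 3.

It also shows that $h(\tau_m)$ is a word, and hence differs from $a=h(\tau_0)$. Thus the consequent $\tau_m\equiv\tau_0$ has a value outside $D$, which gives property 2. ∎
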